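# Sub-Sample or Compute the Coupling Block: Oracle Complexity Bounds for Finite-Sum Minimax Problems with Unbalanced Dimensionality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies $\mu$-strongly-convex-strongly-concave minimax problems that average $m$ convex-concave, $L$-smooth components, with dimensions $n_x\ge n_y$ and condition number $\kappa=L/\mu$. Partial-quasi-Newton methods compute the coupling block of the Hessian exactly, which takes $n_y$ passes of gradient calls. We show that neither sub-sampling nor sketching avoids this cost on ill-conditioned problems. Every randomized algorithm needs $\tilde\Omega(m+\min\{\sqrt m\,\kappa,\ mn_y\})$ component gradients, even for quadratic components and constant accuracy. The bound is tight up to logarithmic factors whenever $\kappa\le mn_y$. If the coupling is bilinear, or if the Hessian is Lipschitz and the initial point is close to the solution, we determine the complexity for every $\kappa$: it is $\tilde\Theta(m+\sqrt{m\kappa}+\min\{\sqrt m\,\kappa,\ mn_y\})$, provided $n_x\ge\sqrt{m\kappa}$. The lower bound follows from showing that a small number of adaptive linear measurements cannot determine the sign of a Gaussian determinant.

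## KEYWORDS

Minimax Optimization, Finite Sums, Unbalanced Dimensionality, Lower Bounds, Sketching

## 1 INTRODUCTION

We consider the finite-sum minimax problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y)\overset{\rm def}{=}\frac1m\sum_{i=1}^m f_i(x,y),\tag{1}$$

where every $f_i$ is smooth and convex-concave, $f$ is strongly-convex-strongly-concave (SCSC), and $n_x\ge n_y$. The dual variable is often much smaller than the model.

- **AUC Maximization:** the square-loss formulation [29] has one quadratic component per example and a single dual variable.
- **Learning with Linear Constraints:** a regularized Lagrangian for constraints on empirical averages has bilinear coupling and one dual variable per constraint.

There are two established ways to speed up such problems. Variance reduction [1, 20, 22] samples the components and uses $\tilde O(m+\sqrt m\,\kappa)$ component gradients in any dimension. The partial-quasi-Newton (PQN) methods of Liu, Bi, Luo and Lui [18] exploit the small dimension by computing $\nabla^2_{xy}f$ and $\nabla^2_{yy}f$ exactly. Forming $\nabla^2_{xy}f$ takes about $mn_y$ component gradients or Hessian-vector products. Liu et al. suggest combining their idea with inexact Newton methods such as sub-sampling and sketching. This raises the question:

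*Can the savings from sampling and from unbalanced dimensionality be multiplied?*

We prove that they cannot. Up to logarithmic factors, the coupling between $x$ and $y$ costs $\min\{\sqrt m\,\kappa,\ mn_y\}$ calls. Our contributions are as follows.

- **A lower bound for all randomized algorithms** (Theorem 4.4). It holds for individually smooth quadratic components and needs no extra dual dimension. It also covers adaptive linear sketches of the component Hessians. In particular, the rate $m+\sqrt m\,\kappa$ is near-optimal as soon as $n_y\ge\kappa/\sqrt m$. The earlier lower bounds of this order known to us assume only average smoothness, restrict the algorithm, and use high dimension.
- **A matching bound for bilinear coupling and for the local regime** (Theorem 5.2). The local regime, with a Lipschitz Hessian and a good initial point, is the one in which PQN is analyzed. There it suffices to compute the coupling block once, after which the problem costs as much as finite-sum minimization.
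- **A global bound for general coupling** (Theorem 5.3). Together with variance reduction, it matches the lower bound whenever $\kappa\le mn_y$.

For example, when $\kappa=m$, the optimal number of passes over the data is $\tilde\Theta(\min\{n_y,\sqrt m\})$. For general coupling, an arbitrary initial point and $\kappa>mn_y$, our bounds do not match. Table 1 compares the results.

**Table 1: Component gradient calls for problem (1), up to logarithmic factors.**

| Result | Type | Calls | Restriction |
|---|---|---|---|
| Variance reduction [1, 20, 22] | upper | $m+\sqrt m\,\kappa$ | none |
| Certificate transport [10] | upper | $mn_y+m\sqrt{n_y\kappa}$ | uses full gradients |
| [13, 28] | lower | $m+\kappa$ | span-type algorithms, high dimension |
| [13, 20] | lower | $m+\sqrt m\,\kappa$ | as above; instances only average-smooth |
| Theorem 4.4(a) | lower | $m+\min\{\sqrt m\,\kappa,mn_y\}$ | none |
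| Theorem 4.4(b) | lower | $\sqrt{m\kappa}$ | $n_x\ge\sqrt{m\kappa}$ |
| Theorem 5.2 | upper | $mn_y+\sqrt{m\kappa}$ | bilinear coupling, or local regime |
| Theorem 5.3 | upper | $mn_y+\sqrt{mn_y\kappa}$ | uses exact centroids |

*Paper Organization.* Section 2 fixes the setting and Section 3 discusses earlier work. Section 4 proves the lower bounds. Section 5 gives the algorithms and the resulting complexity. Two proofs are in the appendix.

## 2 NOTATION AND PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_{\min}$ for the smallest singular value. Let $z=[x;y]$ and $F(z)=[\nabla_xf(z);-\nabla_yf(z)]$, and let $z^*$ be the saddle point. The initial point is the origin.

**Assumption 2.1.** Each $f_i$ is convex in $x$, concave in $y$, and has an $L$-Lipschitz gradient.

**Assumption 2.2.** The average $f$ is $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

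Both assumptions hold throughout, so $F$ is $L$-Lipschitz and $\mu$-strongly monotone. We set $\kappa=L/\mu$ and $\Lambda=\ln(em\kappa)$. The next assumption is used only where stated.

**Assumption 2.3.** One of the following holds.

- (a) *Bilinear coupling:* $f(x,y)=g(x)+x^\top Hy-h(y)$ for some unknown $g$, $H$ and $h$.
- (b) *Local regime:* $\nabla^2f$ is $L_2$-Lipschitz for a known $L_2>0$, and $\|z^*\|\le\mu/(32L_2)$.

A *call* chooses $(i,z)$ and returns $f_i(z)$ and $\nabla f_i(z)$. An algorithm knows $L$, $\mu$, $m$ and the dimensions. It may be randomized and adaptive, and all other computation is free. The *complexity* of a class is the least $q$ such that some algorithm, making at most $q$ calls, returns $\hat z$ with

$$\mathbb P\big(\|\hat z-z^*\|\le\varepsilon\|z^*\|\big)\ge2/3\tag{2}$$

on every instance of the class. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ln(emn_y\kappa/\varepsilon)$.

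We use four known facts.

- **(F1)** If $\xi$ is standard Gaussian and $h$ is Lipschitz, then $\operatorname{Var}h(\xi)\le\mathbb E\|\nabla h(\xi)\|^2$. If $h$ is 1-Lipschitz, then $\mathbb P(h(\xi)\ge\mathbb Eh(\xi)+t)\le e^{-t^2/2}$ for $t\ge0$ [3].
- **(F2)** Let $G\in\mathbb R^{d\times d}$ have independent standard Gaussian entries. Then $\mathbb P(\|G\|>3\sqrt d)\le e^{-d/2}$ [7] and $\mathbb P(\sigma_{\min}(G)\le t/\sqrt d)\le2.35t$ [23]. Moreover, $(\det G)^2$ is distributed as a product of independent variables $\chi^2_1\cdots\chi^2_d$ [12].
- **(F3)** Under a log-concave probability density, every closed half-space containing the centroid has probability at least $1/e$ [19].
- **(F4)** Under Assumptions 2.1 and 2.2, the complexity is $\tilde O(m+\sqrt m\,\kappa)$ [1, 20, 22].

## 3 RELATED WORK

### 3.1 Finite Sums and Low-Dimensional Blocks

For finite-sum minimization, the rate $m+\sqrt{m\kappa}$ is attained by Katyusha [2] and is optimal among randomized algorithms [27]. For minimax problems, the lower bounds in [13, 20, 28] use chain constructions and span-type algorithms. Under individual smoothness they leave a gap between $m+\kappa$ and $m+\sqrt m\,\kappa$. Unlike ours, they retain a factor $\ln(1/\varepsilon)$, and those of [13, 28] allow proximal oracles.

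For a small dual block, Gladin et al. [11] nest cutting planes and accelerated gradient descent, using $\tilde O(n_y\sqrt\kappa)$ full gradients. Fomin and Gasnikov [10] improve this to $\tilde O(n_y+\sqrt{n_y\kappa})$. Theorem 5.3 is a finite-sum counterpart of their rate. It shares their idea of solving only a regularized problem in $x$ for each cut.

### 3.2 Query Lower Bounds for Linear Systems

Braverman et al. [4] prove a nearly linear lower bound in the dimension for linear regression. They reduce the estimation of a smallest eigenvalue to solving linear systems, and we follow that outline. Recent randomized lower bounds treat linear systems [8, 24] and matrix games [26].

These works concern a single matrix. The argument of [4] uses the fact that the unexplored part of a Wishart matrix is again Wishart. For a sum, different summands are explored in different directions, and this structure is lost. Our determinant argument replaces it.

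## 4 LOWER BOUNDS

We first show that a few measurements cannot certify that a Gaussian matrix is far from singular. We then show that a minimax solver would provide such a certificate.

### 4.1 Measurements of Gaussian Matrices

Let $G_1,\dots,G_m\in\mathbb R^{d\times d}$ be independent standard Gaussian matrices. Fix weights with $\sum_ia_i^2=1$, so that $A=\sum_ia_iG_i$ is also standard Gaussian.

A *measurement* chooses $i$ and a matrix $W$, and returns $\langle W,G_i\rangle=\operatorname{tr}(W^\top G_i)$. Consider an adaptive procedure making a bounded number of measurements, $M_i$ of them on $G_i$. Let $\mathcal T$ be its transcript, including its random bits.

Let $\Pi_i$ be the orthogonal projection of $\mathbb R^{d\times d}$ onto the span of the matrices used to measure $G_i$. Given $\mathcal T$, the $G_i$ are independent Gaussians with means $\Pi_iG_i$ and covariances $I-\Pi_i$. This follows by induction: the next measurement is determined by the past, and after orthogonalization it reveals at most one new Gaussian coordinate. Hence

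$$A\mid\mathcal T\sim\mathcal N(\bar A,\ I-\Pi),\qquad\bar A=\sum_ia_i\Pi_iG_i,\qquad\Pi=\sum_ia_i^2\Pi_i .\tag{3}$$

Since $d^2=\mathbb E\|A\|_F^2=\mathbb E\|\bar A\|_F^2+\mathbb E\operatorname{tr}(I-\Pi)$, we also have

$$\mathbb E\|\bar A\|_F^2=\mathbb E\operatorname{tr}\Pi\le\sum_ia_i^2\,\mathbb EM_i .\tag{4}$$

The operator $\Pi$ can be complicated, but the next lemma needs only its trace.

**Lemma 4.1.** *Let $d\ge2$, let $\Pi$ be a self-adjoint operator on $\mathbb R^{d\times d}$ with $0\preceq\Pi\preceq I$, and let $Z\sim\mathcal N(0,I-\Pi)$. For every fixed $\bar A$,*

$$|\mathbb E\det(\bar A+Z)|\le\left(\frac{\|\bar A\|_F+\sqrt{\operatorname{tr}\Pi}+\sqrt d}{\sqrt d}\right)^{d}.$$

Proof. Let $U,V\sim\mathcal N(0,\Pi)$ be independent of each other and of $Z$, and let $\mathrm i=\sqrt{-1}$. The law of $U+\mathrm iV$ is invariant under multiplication by complex numbers of modulus one. Thus every nonconstant monomial in its entries has mean zero, and

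$$\mathbb E\det(\bar A+Z)=\mathbb E\det(\bar A+Z+U+\mathrm iV).$$

The matrix $Z+U$ has independent centered entries, and the determinant is affine in each entry. Averaging over $Z+U$ therefore gives

$$\mathbb E\det(\bar A+Z)=\mathbb E\det(\bar A+\mathrm iV).\tag{5}$$

The AM-GM inequality for squared singular values gives $|\det X|\le(\|X\|_F/\sqrt d)^d$ for every complex matrix $X$. Also $\mathbb E\|V\|_F\le\sqrt{\operatorname{tr}\Pi}$, and $\|V\|_F$ is a 1-Lipschitz function of a standard Gaussian. By (F1),

$$\mathbb E\big(\|V\|_F-\sqrt{\operatorname{tr}\Pi}\big)_+^d\le\int_0^\infty d\,t^{d-1}e^{-t^2/2}\,\mathrm dt=2^{d/2}\,\Gamma(d/2+1)\le d^{d/2}.$$

Minkowski's inequality now bounds $(\mathbb E\|\bar A+\mathrm iV\|_F^d)^{1/d}$ by $\|\bar A\|_F+\sqrt{\operatorname{tr}\Pi}+\sqrt d$. Combining this with (5) proves the lemma. □

After few measurements, the conditional mean of $\det A$ is thus exponentially smaller than its typical size. Both signs remain plausible, so the posterior must put some mass near the singular matrices.

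**Lemma 4.2.** *Let $d\ge2\cdot10^4$ and $\sum_ia_i^2\,\mathbb EM_i\le d^2/1000$. With probability at least $2/3$ over $\mathcal T$,*

$$\mathbb P\big(\sigma_{\min}(A)\le1/d\mid\mathcal T\big)\ge d^{-9}.$$

Proof. Put $X=\det A/\sqrt{d!}$. By (F2), $X^2$ is distributed as $\prod_{j=1}^d(\chi_j^2/j)$, so $\mathbb EX^2=1$. We have

$$\mathbb P(\chi_1^2\le d^{-1})\le d^{-1/2},\qquad\mathbb P(\chi^2_2/2\le d^{-2})\le d^{-2},\qquad\mathbb E\prod_{j=3}^d\frac j{\chi_j^2}=\prod_{j=3}^d\frac j{j-2}\le\frac{d^2}2 .$$

The last bound shows that $\prod_{j\ge3}(\chi_j^2/j)\le d^{-3}$ has probability at most $1/(2d)$. Therefore $\mathbb P(|X|<d^{-3})\le2/\sqrt d$.

By (4) and Markov's inequality, the four conditions

$$\|\bar A\|_F\le\frac d{10},\qquad\operatorname{tr}\Pi\le\frac{d^2}{100},\qquad\mathbb E[X^2\mid\mathcal T]\le10,\qquad\mathbb P(|X|\ge d^{-3}\mid\mathcal T)\ge\frac12$$

hold together with probability at least $0.7-4/\sqrt d\ge2/3$. Fix such a transcript, and condition on it for the rest of the proof.

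Lemma 4.1, (3) and $d!\ge(d/e)^d$ give $|\mathbb EX|\le(0.3\sqrt e)^d\le2^{-d}$. On the other hand, $\mathbb E|X|\ge d^{-3}/2$. So the positive and negative parts of $X$ both have mean at least $d^{-3}/5$. By the Cauchy-Schwarz inequality,

$$\mathbb P(X>0)\ge p\quad\text{and}\quad\mathbb P(X<0)\ge p,\qquad\text{where }p=\frac1{250d^6}.$$

The function $s(A)=\operatorname{sign}(\det A)\,\sigma_{\min}(A)$ is 1-Lipschitz in the Frobenius norm. Indeed, $\sigma_{\min}$ is 1-Lipschitz, and a segment joining matrices with determinants of opposite signs contains a singular matrix.

Write $A=\bar A+(I-\Pi)^{1/2}\xi$ with $\xi$ standard Gaussian, and let $h(\xi)$ be $d\cdot s(A)$ clipped to $[-1,1]$. Put $\pi=\mathbb P(\sigma_{\min}(A)\le1/d)$. The function $h$ is $d$-Lipschitz and is locally constant where $\sigma_{\min}(A)>1/d$. Hence (F1) gives $\operatorname{Var}h\le d^2\pi$.

If $\pi\le p/2$, then $h$ takes each of the values $\pm1$ with probability at least $p/2$, so $\operatorname{Var}h\ge p$. In every case, $\pi\ge\min\{p/2,\,p/d^2\}\ge d^{-9}$. □

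### 4.2 Complexity Analysis

Call an instance *quadratic* if every $f_i$ is a polynomial of degree at most two. On these instances we also allow *sketches*. A sketch chooses $i$ and a matrix $W$, and returns the scalar $\langle W,\nabla^2f_i\rangle$.

We need the following standard amplification [21].

**Lemma 4.3.** *Suppose an algorithm satisfies (2) with $\varepsilon=1/6$ on all quadratic instances with $\|z^*\|\le R$. For $\beta,\delta\in(0,1/3)$, one can achieve $\|\hat z-z^*\|\le\beta\|z^*\|$ on these instances with probability at least $1-\delta$, using $O\big(\ln(1/\beta)\ln(\delta^{-1}\ln(1/\beta))\big)$ runs.*

Proof. Make $J$ independent runs. By Hoeffding's inequality, more than half succeed except with probability $e^{-J/18}$. Among the balls centered at an output and containing more than half of the outputs, take the smallest. Its radius is at most $\|z^*\|/3$ and it contains a successful output. Its center is therefore within $\|z^*\|/2$ of $z^*$.

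Move the origin to this center and repeat, for $\lceil\log_2(1/\beta)\rceil$ rounds in total. A union bound finishes the proof. □

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Let $n_x\ge n_y\ge1$ and $R>0$. Suppose a randomized algorithm makes at most $q$ calls and $s$ sketches, and satisfies (2) with $\varepsilon=1/6$ on every quadratic instance obeying Assumptions 2.1 and 2.2 and $\|z^*\|\le R$. Then $q>m/2$, and:*

*(a) With $d_0=\min\{n_y,\lceil\kappa/\sqrt m\rceil\}$, we have $q+s/d_0\ge c\,md_0/\Lambda^3$.*

*(b) If $s=0$ and $n_x\ge\sqrt{m\kappa}$, then $q\ge c\sqrt{m\kappa}/\Lambda^3$.*

Proof. Replacing $f_i(z)$ by $f_i(tz)/t^2$ preserves the Hessians and rescales $z^*$. We may therefore assume $R=2\sqrt m$. In all instances below, unused coordinates receive the term $\frac\mu2x_j^2$ or $-\frac\mu2y_j^2$.

**The bound $q>m/2$.** Take $f_i=\frac\mu2(x_1-b_i)^2$ with independent standard Gaussian $b_i$. Then $x_1^*\sim\mathcal N(0,1/m)$, and sketches carry no information. Since $\mathbb P(|x_1^*|\le2/\sqrt m)>0.95$, condition (2) implies

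$$\mathbb P\big(|\hat x_1-x_1^*|\le1/(3\sqrt m)\big)>0.6.$$

If $q\le m/2$, then $x_1^*$ is conditionally Gaussian with variance at least $1/(2m)$. The probability above is then at most $2/(3\sqrt\pi)<0.4$, a contradiction.

**The hard instances.** Given $d\ge1$, put

$$\nu=\frac1{20\sqrt d},\qquad T(A)=\nu^2(\nu^2I+A^\top A)^{-1}.$$

For (a), let $d=\min\{n_y,\lfloor\kappa/(61\sqrt m)\rfloor\}$ and $A=m^{-1/2}\sum_iG_i$. For a vector $b\in\mathbb R^d$ of our choice, define

$$f_i(x,y)=\frac\mu2\|x-b\|^2+\frac{\mu\sqrt m}{\nu}\,y^\top G_ix-\frac\mu2\|y\|^2 .\tag{6}$$

The saddle point is $x^*=T(A)b$, $y^*=Ax^*/\nu$. It satisfies $\|z^*\|^2=\langle x^*,b\rangle\le\|b\|^2$.

For (b), let $d=\lfloor\sqrt{\kappa/(3601m)}\rfloor$. Split $x,b\in\mathbb R^{md}$ into $m$ blocks of size $d$, and define

$$f_i(x,y)=\frac\mu2\|x-b\|^2+\frac{\mu m}{2\nu^2}\|G_ix^{(i)}\|^2-\frac\mu2\|y\|^2 .\tag{7}$$

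Block $i$ of $x^*$ is $T(G_i)b^{(i)}$, and again $\|z^*\|\le\|b\|$.

Let $C_0$ be a large absolute constant. If $d<C_0\Lambda$, the claim follows from $q>m/2$, because $d_0\le61(d+1)$ in (a) and $\sqrt{m\kappa}\le61m(d+1)$ in (b). We may therefore assume that $d\ge2\cdot10^4$ and $me^{-d/2}\le d^{-11}$.

By (F2), all $\|G_i\|$ are at most $3\sqrt d$ except with probability $d^{-11}$. On this event the component Hessians have norm at most $61\mu\sqrt m\,d\le L$ in (6), and at most $3601\mu md^2\le L$ in (7). So Assumptions 2.1 and 2.2 hold.

A call to $f_i$ can be simulated by $2d$ measurements of $G_i$. A sketch of (6) can be simulated by one.

**A test for singularity.** Write $x^*=Tb$ in both cases, so that $\|T\|\le1$. Set

$$r=\lceil12\log_4d\rceil+1,\qquad\beta=\frac{5^{-r}}{2r\sqrt m}.$$

Draw $b_0$ uniformly from the unit sphere; in case (b), draw each block in this way. For $j<r$, let $b_{j+1}$ be the $x$-part of the amplified solver's output on the instance with $b=b_j$, restricted to the coordinates in use.

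By Lemma 4.3, $O(\Lambda^3)$ runs of the algorithm in total ensure that $\|b_{j+1}-Tb_j\|\le\beta\|b_j\|$ for all $j<r$. This fails with probability at most $2d^{-11}$, including the event that some $\|G_i\|$ is too large. We cap every run at $q$ calls and $s$ sketches, whatever the input.

When there is no failure, $\|b_j\|\le(1+\beta)^r\sqrt m\le R$ and

$$\|b_r-T^rb_0\|\le\big((1+\beta)^r-1\big)\|b_0\|\le5^{-r}.\tag{8}$$

The whole procedure makes at most $M=O(\Lambda^3)(2dq+s)$ measurements.

In case (a), take $a_i=m^{-1/2}$. In case (b), fix the index $j$ minimizing $\mathbb EM_j$, take $a_j=1$ and all other weights zero, and restrict $b_0$ and $b_r$ to block $j$. In both cases

$$\sum_ia_i^2\,\mathbb EM_i\le M/m,$$

and (8) holds with $T=T(A)$, where $A=\sum_ia_iG_i$. We say that the test *accepts* if $\|b_r\|\le2\cdot5^{-r}$.

- If $\sigma_{\min}(A)\ge2\nu$, then $\|T(A)\|\le1/5$, and (8) forces acceptance. By (F2),
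$$\mathbb P(\text{accept})\ge1-0.235-2d^{-11}\ge1/2.\tag{9}$$
- If $\sigma_{\min}(A)\le1/d$, then $T(A)$ has a unit eigenvector $v$ with eigenvalue at least $(1+400/d)^{-1}\ge4/5$. The variable $\langle b_0,v\rangle$ has density at most $\sqrt d/2$, so $|\langle b_0,v\rangle|\ge d^{-12}$ except with probability $d^{-11}$. In that case $\|T(A)^rb_0\|\ge4\cdot5^{-r}$, and (8) forces rejection. Hence
$$\mathbb P\big(\text{accept},\ \sigma_{\min}(A)\le1/d\big)\le3d^{-11}.\tag{10}$$

**Conclusion.** Suppose $M\le md^2/1000$. Acceptance is determined by the transcript. By (9), it occurs together with the event of Lemma 4.2 with probability at least $1/6$. The left side of (10) is then at least $d^{-9}/6$, a contradiction.

Thus $2dq+s=\Omega(md^2/\Lambda^3)$. The relations between $d$, $d_0$ and $\sqrt{m\kappa}$ stated above give both claims. □

*Remark* 4.5. A sketch can be a Hessian entry, a quadratic form, or one entry of a compressed Hessian. On quadratics, a Hessian-vector product costs two calls. Part (a) therefore applies to sub-sampled Newton methods, Newton sketches, and greedy or random quasi-Newton updates, when each is charged for the information it reads.

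## 5 MATCHING UPPER BOUNDS

Fact (F4) covers the regime $\kappa\le n_y\sqrt m$. This section gives methods for larger $\kappa$.

### 5.1 Algorithms

Both methods use the same subroutine. It solves $\nabla p(z)+Sz=0$, where $S$ is a known skew-symmetric matrix and $p=\frac1m\sum_ip_i$. Each $p_i$ is convex and $L$-smooth, and $p$ is $\mu$-strongly convex. The subroutine is a loopless Katyusha-type scheme [2, 15, 17] in which $S$ is treated implicitly.

---

**Algorithm 1** Solve$(p,S,z_0,K)$

1. Set $\theta=\min\{1/2,\sqrt{m/\kappa}\}$, $\eta=1/(3L\theta)$ and $w_0=z_0$.
2. For $k=0,\dots,K-1$:
   - Set $v_k=\theta z_k+(1-\theta)w_k$ and draw $i$ uniformly.
   - Set $g_k=\nabla p_i(v_k)-\nabla p_i(w_k)+\nabla p(w_k)$.
   - Find $z_{k+1}$ from $z_{k+1}=z_k-\eta\,[\,g_k+\mu(z_{k+1}-v_k)+Sz_{k+1}\,]$.
   - With probability $1/m$, set $w_{k+1}=\theta z_{k+1}+(1-\theta)w_k$. Otherwise set $w_{k+1}=w_k$.
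3. Return $z_K$.

---

The first method follows PQN [18] in forming the coupling block explicitly, but does so only once.

---

**Algorithm 2** Frozen Coupling

1. Set $t=1$ under Assumption 2.3(a), and $t=\mu/(4L_2\sqrt{n_y})$ under Assumption 2.3(b).
2. Form $B\in\mathbb R^{n_x\times n_y}$ with columns $[\nabla_xf(0,te_j)-\nabla_xf(0,0)]/t$.
3. Define $p_i(z)=f_i(x,0)-f_i(0,y)$, $\;Sz=[By;-B^\top x]$, and $\tilde F=\nabla p+S$. Set $z_0=0$.
4. For $k=0,\dots,\lceil\log_2(1/\varepsilon)\rceil-1$, obtain $z_{k+1}$ by applying Algorithm 1, started at $z_k$, to the equation $\tilde F(z)=\tilde F(z_k)-F(z_k)$. Use enough steps to reduce the distance to its solution by a factor of 5.
5. Return the last iterate.

---

The second method handles general coupling. It is a center-of-gravity method [16] in the joint variable, using a measure that is Gaussian in $x$ and uniform in $y$. The Gaussian factor removes the dependence on $n_x$. Its inner test is a relative-error criterion in the style of Solodov and Svaiter [25].

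---

**Algorithm 3** Halve$(z_0,R)$, where $\|z_0-z^*\|\le R$

1. Set $K=\lceil3n_y\ln(140\kappa)\rceil$ and $\lambda=n_y\mu/(32\ln(4K))$.
2. Let $\gamma$ be the product of $\mathcal N(x_0,(R^2/n_y)I)$ and the uniform law on $\{\|y-y_0\|\le2R\}$. Let $Q_0$ be its support.
3. For $k=1,\dots,K$:
   - Let $c_k=[\bar x_k;\bar y_k]$ be the centroid of $\gamma$ restricted to $Q_{k-1}$.
   - Apply Algorithm 1, started at $\bar x_k$, to $f(\cdot,\bar y_k)+\frac\lambda2\|\cdot-\bar x_k\|^2$. Find $u_k$ such that $g_k=\nabla_xf(u_k,\bar y_k)$ satisfies $\|g_k+\lambda(u_k-\bar x_k)\|\le\lambda\|u_k-\bar x_k\|$.
   - Set $z_k=[u_k;\bar y_k]$, and return it if $F(z_k)=0$.
   - Set $Q_k=\{z\in Q_{k-1}:\langle F(z_k),z-c_k\rangle\le0\}$.
4. Return any $\hat z$ with $\|\hat z-z_0\|\le R$ and $\langle F(z_k),\hat z-z_k\rangle\le-\mu\|\hat z-z_k\|^2$ for $k=1,\dots,K$.

---

### 5.2 Convergence Analysis

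**Lemma 5.1.** *Let $z^\circ$ be the zero of $\nabla p+S$. Algorithm 1 uses $m+3K$ component gradients in expectation, and*

$$\mathbb E\|z_K-z^\circ\|^2\le3m\kappa\,\exp\Big(-\frac K{2m+3\sqrt{m\kappa}}\Big)\|z_0-z^\circ\|^2 .$$

Proof. See Appendix A. □

By Markov's inequality, relative error $\beta$ with failure probability $\delta$ costs $O\big((m+\sqrt{m\kappa})\ln(m\kappa/(\beta\delta))\big)$ expected calls. Below we choose $\delta$ so that all inner solves succeed together with probability at least $5/6$. Stopping at six times the expected cost then gives (2).

**Theorem 5.2.** *Under Assumptions 2.1–2.3, Algorithm 2 achieves (2) with*

$$O(mn_y)+\tilde O(m+\sqrt{m\kappa})\quad\text{calls.}$$

Proof. Forming $B$ takes $m(n_y+1)$ calls. Each $p_i$ is convex and $L$-smooth, $p$ is $\mu$-strongly convex, and $\nabla p_i$ costs two calls. The constant term of the equation in Step 4 can be absorbed into the $p_i$. So Lemma 5.1 applies.

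We claim that $\tilde F-F$ is $(\mu/4)$-Lipschitz on the ball $\|z-z^*\|\le\|z^*\|$. Under Assumption 2.3(a), $\tilde F=F$. Under Assumption 2.3(b),

$$\|B-\nabla^2_{xy}f(0)\|\le\sqrt{n_y}\,L_2t/2=\mu/8.$$

The block-diagonal part of the Jacobian of $\tilde F-F$ at $z$ has norm at most $L_2\|z\|$. Its off-diagonal part has norm at most $L_2\|z\|+\mu/8$. On the ball we have $\|z\|\le\mu/(16L_2)$, which proves the claim.

Suppose $z_k$ lies in the ball, and let $z^\circ$ solve the equation in Step 4. Since $\tilde F$ is $\mu$-strongly monotone,

$$\mu\|z^\circ-z^*\|\le\|(\tilde F-F)(z_k)-(\tilde F-F)(z^*)\|\le\tfrac\mu4\|z_k-z^*\|.$$

Consequently

$$\|z_{k+1}-z^*\|\le\tfrac15\|z_k-z^\circ\|+\|z^\circ-z^*\|\le\tfrac12\|z_k-z^*\|,$$

and induction finishes the proof. □

**Theorem 5.3.** *Under Assumptions 2.1 and 2.2, repeated use of Algorithm 3 achieves (2) with $\tilde O(mn_y+\sqrt{mn_y\kappa})$ calls.*

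Proof. See Appendix B. □

Combining the two sections gives the main result.

**Corollary 5.4.** *Let $n_x\ge n_y\ge1$ and $0<\varepsilon\le1/6$.*

*(a) Under Assumptions 2.1 and 2.2, if $\kappa\le mn_y$, the complexity is*

$$\tilde\Theta\big(m+\min\{\sqrt m\,\kappa,\ mn_y\}\big).$$

*(b) Add either version of Assumption 2.3, and let $n_x\ge\sqrt{m\kappa}$. For every $\kappa\ge1$, the complexity is $\tilde\Theta$ of*

$$\begin{cases}m,&\kappa\le\sqrt m,\\ \sqrt m\,\kappa,&\sqrt m\le\kappa\le n_y\sqrt m,\\ mn_y,&n_y\sqrt m\le\kappa\le mn_y^2,\\ \sqrt{m\kappa},&\kappa\ge mn_y^2.\end{cases}$$

Proof. Quadratic instances satisfy Assumption 2.3(a). They also satisfy Assumption 2.3(b) when $\|z^*\|\le\mu/(32L_2)$. So Theorem 4.4 gives all the lower bounds.

For (a), use the better of (F4) and Theorem 5.3, noting that $\sqrt{mn_y\kappa}\le mn_y$. For (b), use the better of (F4) and Theorem 5.2. □

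In the third regime of (b), the complexity depends on $\kappa$ only through logarithms. Its order is the cost of computing the coupling block once.

## 6 CONCLUSION

We have shown that sampling and unbalanced dimensionality are alternative ways to pay for the coupling in a finite-sum minimax problem. Once $\kappa\ge n_y\sqrt m$, every randomized gradient method needs, in the worst case and up to logarithms, as many calls as it takes to form the coupling block. Matching algorithms determine the complexity for general coupling when $\kappa\le mn_y$. For bilinear coupling and in the local regime, they determine it for every $\kappa$, provided $n_x\ge\sqrt{m\kappa}$.

Three questions remain open.

- For general coupling, an arbitrary initial point and $\kappa>mn_y$, the bounds differ by a factor of up to $\sqrt{n_y}$ in high primal dimension.
- We have not determined the logarithmic factors.
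- Our lower bound does not cover proximal oracles.

## A THE PROOF OF LEMMA 5.1

Proof. The method uses the estimator of [14] and, as in [6], accelerates only the gradient part of the operator. Each step takes two component gradients and, with probability $1/m$, one full gradient. This gives the stated cost.

Let $D_p$ be the Bregman divergence of $p$, and put $D(w)=D_p(w,z^\circ)$. Then $\nabla D(v)=\nabla p(v)+Sz^\circ$. Drop the index $k$ and write

$$\Delta=z_+-z,\qquad\tilde w=\theta z_++(1-\theta)w=v+\theta\Delta,\qquad e=g-\nabla p(v).$$

Conditionally on the past, $\mathbb Ee=0$. Cocoercivity of each $\nabla p_i$ [5] gives $\mathbb E\|e\|^2\le2LD_p(w,v)$. By smoothness,

$$\begin{aligned}D(\tilde w)\le{}&\big[D(v)+\theta\langle\nabla D(v),z^\circ-z\rangle\big]+\theta\langle g+Sz^\circ,z_+-z^\circ\rangle\\&-\theta\langle e,z_+-z^\circ\rangle+\tfrac{L\theta^2}2\|\Delta\|^2 .\end{aligned}$$

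We bound the first three terms.

First, $\theta(z^\circ-z)=\theta(z^\circ-v)+(1-\theta)(w-v)$. By strong convexity and $\theta\le1/2$, the bracket is at most

$$(1-\theta)D(w)-\tfrac12D_p(w,v)-\tfrac{\theta\mu}2\|v-z^\circ\|^2 .$$

Second, skew-symmetry lets us replace $Sz^\circ$ by $Sz_+$. The update rule then bounds the second term by

$$\tfrac\theta{2\eta}\big(\|z-z^\circ\|^2-\|z_+-z^\circ\|^2-\|\Delta\|^2\big)+\tfrac{\theta\mu}2\big(\|v-z^\circ\|^2-\|z_+-z^\circ\|^2\big).$$

Third, the noise term has expectation

$$-\theta\,\mathbb E\langle e,\Delta\rangle\le\tfrac1{4L}\mathbb E\|e\|^2+L\theta^2\,\mathbb E\|\Delta\|^2\le\tfrac12D_p(w,v)+L\theta^2\,\mathbb E\|\Delta\|^2.$$

Since $\eta=1/(3L\theta)$, the terms in $\|\Delta\|^2$ cancel. With $\omega=\frac\theta2(\frac1\eta+\mu)$, we obtain

$$\mathbb E\big[D(\tilde w)+\omega\|z_+-z^\circ\|^2\big]\le(1-\theta)D(w)+\tfrac\theta{2\eta}\|z-z^\circ\|^2 .$$

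Define $\Psi=mD(w)+\omega\|z-z^\circ\|^2$. Because $m\,\mathbb ED(w_+)=(m-1)D(w)+\mathbb ED(\tilde w)$, we have $\mathbb E\Psi_+\le(1-\rho)\Psi$, where

$$\rho=\min\Big\{\frac\theta m,\ \frac1{1+3\kappa\theta}\Big\}\ge\frac1{2m+3\sqrt{m\kappa}}.$$

Finally, $\Psi_0/\omega\le\big(1+m/(3\theta^2)\big)\|z_0-z^\circ\|^2\le3m\kappa\|z_0-z^\circ\|^2$. □

## B THE PROOF OF THEOREM 5.3

Proof. **Cost of a cut.** The inner objective is $(L+\lambda)$-smooth and $\lambda$-strongly convex. Let $u^\circ$ be its minimizer and put $\beta=\lambda/(L+2\lambda)$. If $\|u_k-u^\circ\|\le\beta\|\bar x_k-u^\circ\|$, then

$$\|g_k+\lambda(u_k-\bar x_k)\|\le(L+\lambda)\beta\|\bar x_k-u^\circ\|=\lambda(1-\beta)\|\bar x_k-u^\circ\|\le\lambda\|u_k-\bar x_k\|.$$

By Lemma 5.1, each cut therefore costs $\tilde O(m+\sqrt{mL/\lambda})$ calls. The $K$ cuts together cost $\tilde O(mn_y+\sqrt{mn_y\kappa})$. Squaring the inner test also gives

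$$\langle F(z_k),z_k-c_k\rangle=\langle g_k,u_k-\bar x_k\rangle\le-\|g_k\|^2/(2\lambda).\tag{11}$$

**The distance is halved.** By strong monotonicity, $z^*$ is feasible in Step 4, so $\hat z$ exists. Suppose that $\|\hat z-z^*\|>R/2$. Put

$$w=\tfrac12(\hat z+z^*),\qquad r_k^2=\|\hat z-z_k\|^2+\|z^*-z_k\|^2\ge R^2/8.$$

Averaging the inequalities of Step 4 for $\hat z$ and $z^*$ gives $\langle F(z_k),w-z_k\rangle\le-\mu r_k^2/2$.

Consider $\xi=[\xi_x;\xi_y]$ with $\|\xi_y\|\le R/(12\kappa)$. Since $\|F(z_k)\|\le Lr_k$ and $R\le3r_k$, the $y$-part of $\langle F(z_k),\xi\rangle$ is at most $\mu r_k^2/4$. Together with (11) and the AM-GM inequality, this yields

$$\langle F(z_k),w+\xi-c_k\rangle\le\langle g_k,\xi_x\rangle-\frac{\mu R^2}{32}-\frac{\|g_k\|^2}{2\lambda}\le\langle g_k,\xi_x\rangle-\frac R4\sqrt{\frac\mu\lambda}\,\|g_k\|.$$

Fix the completed run, and let $E$ be the set of $\xi_x$ for which the right side is nonpositive for all $k$. Under $\mathcal N(0,(R^2/n_y)I)$, each of these inequalities fails with probability at most

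$$\exp\big(-n_y\mu/(32\lambda)\big)=1/(4K).$$

So $w_x+E$ has probability at least $3/4$ under $\mathcal N(w_x,(R^2/n_y)I)$.

Since $\|w-z_0\|\le R$, the density of this law relative to $\mathcal N(x_0,(R^2/n_y)I)$ has second moment at most $e^{n_y}$. By the Cauchy-Schwarz inequality, $w_x+E$ has probability at least $e^{-n_y}/2$ under the latter law. The ball of radius $R/(12\kappa)$ about $w_y$ lies in the support of the uniform factor and has probability $(24\kappa)^{-n_y}$. The product of these two sets lies in $Q_K$, so

$$\gamma(Q_K)\ge\tfrac12(24e\kappa)^{-n_y}>(140\kappa)^{-n_y}.$$

But (F3) gives $\gamma(Q_K)\le(1-1/e)^K\le(140\kappa)^{-n_y}$. This contradiction proves $\|\hat z-z^*\|\le R/2$.

**Restarts.** Start from the origin with $R=\|F(0)\|/\mu$, which lies between $\|z^*\|$ and $\kappa\|z^*\|$. Then $\lceil\log_2(\kappa/\varepsilon)\rceil$ applications of Algorithm 3 give the required accuracy. □
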